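# Selecting minimax controls via $L^p$ approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimax control problems often have infinitely many solutions. We ask whether the $L^p$-optimal trajectories select one as $p\to\infty$. The system is linear, time-invariant and controllable, the control is scalar and bounded, and the cost is the Euclidean norm of an affine output. For a scalar output, the trajectories always converge to a unique lexicographic optimum. The scalar output also converges for generic systems with several box-constrained inputs. For vector outputs, under a transversality condition, convergence holds if the relative degree is at most two. From relative degree three on, we give explicit conditions for divergence, which occurs already with four states and two outputs. For tracking by a scalar equation $P(d/dt)\zeta=u$, convergence holds for all horizons and all continuous references if and only if $P$ has only real roots.

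**Keywords:** Minimax control problems, $L^p$ approximation, Pólya algorithm, Lexicographic optimality, Relay systems

---

## 1. Introduction

We consider the problem of minimizing the peak norm of the output of a linear system with bounded controls. Gianatti, Aragone, Lotito and Parente [1] treat such problems as nonsmooth convex programs, and show that the accumulation points of a descent method solve the discretized problem. Their test problem has infinitely many solutions, because the cost ignores what happens below the peak. Convergence of the values therefore does not say which control should be applied.

The natural candidate comes from replacing the maximum by an $L^p$ norm. This approximation underlies the Bellman equation and the maximum principle for minimax problems ([2], [3]), and it is also used numerically ([4]). Compactness gives subsequences that converge to minimax solutions. To our knowledge, it was not known whether the whole family converges, even for time-invariant linear systems.

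In approximation theory this procedure is the Pólya algorithm [5]. For subspaces of functions on a finite set, Descloux [6] proved that it converges to the strict approximation of Rice [7], and he gave a counterexample on an interval. It can also diverge on specially constructed convex sets [8]. It converges for monotone approximation of continuous functions [9], and convex approximation is studied in [10]. For scalar Lipschitz extensions, convergence follows from Jensen's uniqueness theorem [11].

We prove the following results for controllable time-invariant systems, with one bounded input unless otherwise stated.

- For a scalar output, the $L^p$-optimal trajectories converge to a unique lexicographic optimum (Theorems 4.1 and 4.2). Nothing is assumed about the critical times or the switchings. The controls may be taken piecewise constant, with a step tending to zero independently of $p$. The outputs also converge for generic systems with several inputs in a box (Theorem 4.3).
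- For a vector output satisfying a transversality condition, they converge when the relative degree is at most two (Theorem 4.1). For every higher relative degree they can diverge (Theorem 4.4). For homogeneous systems satisfying that condition, this gives a necessary and sufficient criterion (Corollary 4.1).
- For tracking by $P(d/dt)\zeta=u$, they converge for all horizons and all continuous references exactly when the roots of $P$ are real (Theorem 4.5).

The main idea is a dichotomy, obtained by mixing optimal trajectories with their time delays. At each point, either all minimax controls agree for a while, or the cost can be kept strictly below its present value. In the second case the $L^p$ limit is myopic, and it obeys a relay feedback away from a degenerate set. Relay systems are known to lose uniqueness at relative degree three [13]. We show that the $L^p$ solutions keep moving among the resulting branches. The lexicographic order we use is that of Sheffield and Smart [12].

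We do not settle all vector-output systems that violate the transversality condition. Section 5 shows that for such systems the limit can be pointwise the worst minimax solution.

## 2. Continuous-Time Problem

### 2.1. Main Assumptions

Consider the system

$$\dot y=Ay+bu+a,\qquad y(0)=x\in\mathbb R^r,\qquad z=Cy+c\in\mathbb R^d, \tag{2.1}$$

with constant coefficients. The minimax problem is to minimize

$$J(u)=\max_{t\in[0,T]}|z_u(t)|$$

over the set $\mathcal U$ of measurable functions $u:[0,T]\to[-1,1]$, where $|\cdot|$ is the Euclidean norm. Our standing assumption is:

**(H)** The pair $(A,b)$ is controllable and $C\ne0$.

The *relative degree* $k$ is the least positive integer with $m:=CA^{k-1}b\neq0$. Rescaling the output, we assume $|m|=1$. The impulse response is

$$g(s):=Ce^{As}b=\frac{s^{k-1}}{(k-1)!}\,\tilde g(s),\qquad \tilde g(s)=m+\frac sk\,m'+O(s^2),\qquad m':=CA^kb. \tag{2.2}$$

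We define

$$\sigma(y)=\langle m,Cy+c\rangle,\qquad q(y)=\langle Cy+c,\,C(Ay+a)\rangle,\qquad e(y)=\langle m,CA^{k-1}(Ay+a)\rangle,$$

$$\Sigma=\{y:\ \sigma(y)=0,\ Cy+c\neq0\}.$$

Along a trajectory, the time derivatives of $\sigma$ of order less than $k$ are functions of the state, and

$$\sigma^{(k)}=u+e(y),\qquad \frac{d}{dt}\frac{|z|^2}{2}=\begin{cases}q(y)+\sigma(y)u,&k=1,\\ q(y),&k\ge2.\end{cases} \tag{2.3}$$

The *transversality condition* is that $q$ has no zero on $\Sigma$. It is assumed only where stated. The letter $K$ denotes a constant that may change from line to line.

**Remark 2.1.** If $d=1$, then $\Sigma$ is empty. Transversality also holds if $a=0$, $c=0$, $C$ is invertible and $|Cy|^2$ is a control Lyapunov function. For any $k$, it holds for the normal form $\dot\xi=A_0\xi+b_0\zeta$, $\zeta^{(k)}=u+e(y)$, $z=(\xi,\zeta)$, provided $A_0+A_0^\top$ is definite.

### 2.2. Local Uniqueness

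**Lemma 2.1.** *Let $u\in\mathcal U$ satisfy $|u|<1$ on a set $E\subset[\alpha,\beta]$ of positive measure. There is a linear map $\xi\mapsto v_\xi$ from $\mathbb R^r$ into the bounded functions vanishing outside $E$ such that*

$$\int_\alpha^\beta e^{A(\beta-s)}b\,v_\xi(s)\,ds=\xi,$$

*and $u+v_\xi\in\mathcal U$ for all small $\xi$.*

*Proof.* Shrink $E$ so that $1-|u|$ is bounded away from zero on it. If the integral operator were not onto, some analytic function $s\mapsto\langle w,e^{A(\beta-s)}b\rangle$ with $w\ne0$ would vanish a.e. on $E$, hence identically. This contradicts controllability. Take a linear right inverse. □

**Lemma 2.2.** *Let two trajectories agree at $t_0$. If for a.e. $t\in[t_0,t_1]$ either $u_1(t)=u_2(t)$ or $z_1(t)=z_2(t)$, then $u_1=u_2$ a.e. on $[t_0,t_1]$.*

*Proof.* Put $\Delta=y_1-y_2$. A Lipschitz function has zero derivative a.e. on its zero set. Applying this repeatedly, a.e. on $\{z_1=z_2\}$ we get $CA^j\Delta=0$ for $j<k$ and $CA^k\Delta+m(u_1-u_2)=0$. Thus $|u_1-u_2|\le K|\Delta|$ a.e. on $[t_0,t_1]$, and Gronwall's lemma applies. □

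Let $V(t_0,x_0)$ be the value of the minimax problem on $[t_0,T]$ with $y(t_0)=x_0$. For $t_0<T$, we call $(t_0,x_0)$ *free* if some control gives

$$|z(t)|<V(t_0,x_0)\qquad\text{for all }t\in(t_0,T].$$

At a free point, necessarily $V(t_0,x_0)=|Cx_0+c|>0$.

**Proposition 2.1.** *If $(t_0,x_0)$ is not free, any two optimal controls from this point agree a.e. on some interval $[t_0,t_0+\varepsilon]$.*

*Proof.* Put $\lambda=V(t_0,x_0)$, and suppose that two optimal controls $u_1,u_2$ agree on no such interval. Let $\Omega$ be the set of $t\in(t_0,T]$ at which some optimal trajectory has $|z(t)|<\lambda$.

Fix $t_1\in(t_0,T)$. By Lemma 2.2, $u_1\ne u_2$ and $z_1\ne z_2$ hold together on a subset of $(t_0,t_1)$ of positive measure. The midpoint $\bar y=(y_1+y_2)/2$ is optimal, and Euclidean balls are strictly convex. Hence there is an interval $[\alpha,\beta]\subset(t_0,t_1)$ such that

$$|\bar z|<\lambda\ \text{ on }[\alpha,\beta],\qquad |\bar u|<1\ \text{ on a subset of $[\alpha,\beta]$ of positive measure.} \tag{2.4}$$

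Let $s\in\Omega\cap[\beta,T]$ and $0<\tau\le\beta-t_0$, with $s+\tau\le T$. Take an optimal $y$ with $|z(s)|<\lambda$. By time invariance, for $0<\theta<1$,

$$y^\theta(t)=(1-\theta)\bar y(t)+\theta y(t-\tau),\qquad t\in[\beta,T],$$

is an admissible trajectory. Its output has norm at most $\lambda$, and strictly less at $s+\tau$. For small $\theta$, Lemma 2.1 and (2.4) allow us to join $\bar y(\alpha)$ to $y^\theta(\beta)$ while keeping $|z|<\lambda$. The concatenated trajectory is optimal, so $s+\tau\in\Omega$.

Starting from $\beta\in\Omega$ and iterating, we get $[\beta,T]\subset\Omega$. Since $t_1$ was arbitrary, $\Omega=(t_0,T]$. The sets $\{|z|<\lambda\}$ are relatively open, so countably many of them, given by optimal controls $v_1,v_2,\dots$, cover $(t_0,T]$. The control $\sum_j2^{-j}v_j$ shows that $(t_0,x_0)$ is free. □

## 3. The $L^p$ Approximated Problem

### 3.1. Description of the Problem

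For $h=T/N$, let $\mathcal U^h$ be the set of controls that are constant on each interval $[jh,(j+1)h)$. Put $\mathcal U^0=\mathcal U$. For $p\ge2$, we minimize

$$J_p(u)=\int_0^T|z_u(t)|^p\,dt$$

over $\mathcal U^h$, with the exact dynamics (2.1). A minimizer exists by weak compactness, and it is unique by strict convexity and Lemma 2.2. We denote its trajectory by $y_{p,h}(\cdot\,;x)$, and omit $h$ when $h=0$.

A *limit trajectory from $x$* is a uniform limit of $y_n=y_{p_n,h_n}(\cdot\,;x_n)$, where $(x_n,p_n,h_n)\to(x,\infty,0)$. Every such sequence has a uniformly convergent subsequence, whose limit is an admissible trajectory.

**Lemma 3.1.** *Let $f_n\to f$ and $\hat f_n\to\hat f$ uniformly, where all functions are continuous and nonnegative on a compact interval $I$. Suppose that $p_n\to\infty$, $\lambda'>0$, and*

$$\int_If_n^{p_n}\le\int_I\hat f_n^{p_n},\qquad \hat f_n\le\max(f_n,\lambda').$$

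*Then $f\le\max(\hat f,\lambda')$.*

*Proof.* The assumptions give

$$\int_I(f_n^{p_n}-\hat f_n^{p_n})^+\le\int_I(\hat f_n^{p_n}-f_n^{p_n})^+\le|I|(\lambda')^{p_n}.$$

If the conclusion failed, there would be $\mu_1>\mu_2>\lambda'$ and an interval on which $f_n\ge\mu_1$ and $\hat f_n\le\mu_2$ for large $n$. This contradicts the last bound. □

### 3.2. Conditions on Limit Trajectories

In this subsection $y=\lim y_n$ is a limit trajectory with control $u$, and $x_0=y(t_0)$ with $t_0<T$.

**Proposition 3.1.** *We have $\max_{[t_0,T]}|z|=V(t_0,x_0)$.*

*Proof.* Let $\hat u$ be a control from $(t_0,x_0)$, with output $\hat z$. Define $\hat u_n\in\mathcal U^{h_n}$ by following $u_n$ up to the first grid point $t_n\ge t_0$, and the cell averages of $\hat u$ afterwards. If $h_n=0$, simply switch to $\hat u$ at $t_n=t_0$. Then

$$\hat z_n\to\hat z\ \text{ uniformly on }[t_0,T],\qquad \int_{t_0}^T|z_n|^{p_n}\le\int_{t_0}^T|\hat z_n|^{p_n}. \tag{3.1}$$

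Apply Lemma 3.1 with any $\lambda'>\max|\hat z|$. □

**Proposition 3.2.** *If $(t_0,x_0)$ is free and $\sigma(x_0)\ne0$, then $u=-\operatorname{sgn}\sigma(x_0)$ a.e. on a right neighborhood of $t_0$. Moreover, $|z|<V(t_0,x_0)$ on $(t_0,T]$.*

*Proof.* Say $\sigma(x_0)>0$, and put $\lambda=V(t_0,x_0)$. By (2.2), there is $\delta\in(0,T-t_0)$ with the following property. If two trajectories start at a common point near $(t_0,x_0)$, with controls $u_1\le u_2$, then for $t\le t_0+\delta$,

$$|z_2(t)|^2-|z_1(t)|^2=\int^t\langle z_1(t)+z_2(t),g(t-s)\rangle\,(u_2-u_1)(s)\,ds\ge0. \tag{3.2}$$

Equality holds only if $u_1=u_2$ a.e. before $t$.

Let $\bar u$ be a control showing that the point is free. Let $\hat u=-1$ on $[t_0,t_0+2\varepsilon]$ and $\hat u=\bar u$ afterwards, where $2\varepsilon<\delta$. By (3.2), $|\hat z|\le|\bar z|<\lambda$ on $(t_0,t_0+\delta]$. For small $\varepsilon$, continuity gives $|\hat z|<\lambda$ on $[t_0+\delta,T]$ as well. Choose $\lambda'<\lambda$ such that $|\hat z|<\lambda'$ on $[t_0+\varepsilon,T]$.

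For large $n$, the outputs in (3.1) satisfy $|\hat z_n|\le|z_n|$ on $[t_0,t_0+\varepsilon]$, by (3.2), and $|\hat z_n|\le\lambda'$ afterwards. Lemma 3.1 gives $|z|\le\max(|\hat z|,\lambda')$, which proves the second assertion. Near $t_0$ we have $|\hat z|>\lambda'$, hence $|z|\le|\hat z|$. The equality case of (3.2) gives $u=-1$ there. □

We write $\operatorname{Sgn}$ for the set-valued sign, with $\operatorname{Sgn}0=[-1,1]$.

**Proposition 3.3.** *If $(t_0,x_0)$ is free and $\sigma(x_0)=0$, then $q(x_0)\le0$. If $q(x_0)<0$, there is $\delta_1>0$ such that every trajectory from $(t_0,x_0)$ consists of free points on $[t_0,t_0+\delta_1]$. On this interval the limit trajectory solves*

$$\dot y\in Ay+a-b\operatorname{Sgn}\sigma(y). \tag{3.3}$$

*Proof.* If $q(x_0)>0$, then by (2.3) $|z|$ initially increases for every control, which is impossible at a free point.

If $q(x_0)<0$, then $|z|$ strictly decreases on some interval $[t_0,t_0+\delta]$, for every control. Follow any control up to time $t$, and then the control $\bar u$ of the previous proof. On $[t_0+\delta,T]$ the output is within $K(t-t_0)$ of $\bar z$. So, if $t-t_0$ is small, its norm stays strictly below $|z(t)|$ on $(t,T]$. The point reached at time $t$ is therefore free. Proposition 3.2 and Lebesgue's differentiation theorem give (3.3). □

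The next fact is known for linear relay systems [13]. We include a proof that covers the affine case.

**Lemma 3.2.** *If $k\le2$, any two solutions of (3.3) from the same point agree on an initial interval.*

*Proof.* Let the initial point be $(0,x_0)$. For $k=1$, put $\Delta=y_1-y_2$ and $\psi=\langle m,C\Delta\rangle$. Since $(u_1-u_2)\psi\le0$, the function $F=\psi^2+|\Delta-b\psi|^2$ satisfies $\dot F\le KF$. Hence $\Delta=0$.

Let $k=2$. If $(\sigma,\dot\sigma)\ne0$ at time $0$, the initial sign of $\sigma$ is determined, and so is the control. Assume then that both vanish. Replacing $(b,u)$ by $(-b,-u)$ if necessary, assume also $e(x_0)\ge0$. Let $y^0$ be the analytic solution of $\dot y^0=Ay^0+a-be(y^0)$ from $x_0$. For a solution $y$ of (3.3), put

$$\gamma=e(y^0)-1,\qquad R=e(y)-e(y^0),\qquad H=\tfrac12\dot\sigma^2+2\max(-\sigma,0).$$

A star will denote the running supremum, and we work on a short interval.

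The derivative of $y-y^0-b\dot\sigma$ is $O(|y-y^0|)$. Hence $|y-y^0|+|R|\le K\sqrt{H^*}$. Moreover,

$$\ddot\sigma=\gamma+R+(u+1),\qquad \dot H=(\gamma+R)\dot\sigma\quad\text{a.e.}$$

It follows that $\sqrt{H^*(t)}\le K\int_0^t|\gamma|$. If $\gamma\equiv0$, then $y=y^0$. Otherwise $\gamma$ is asymptotic to a nonzero monomial, and $R=o(|\gamma|)$ as $t\downarrow0$.

If $\gamma>0$ for small $t>0$, then $\ddot\sigma>0$, so $u=-1$.

If $\gamma<0$ for small $t>0$, we may assume $|\gamma|\le3/2$. Then $L:=H/|\gamma|+\sigma$ satisfies $L\ge H/(4|\gamma|)$ and $L(0+)=0$. We also have $\dot\gamma/\gamma\ge-K$ and $|\gamma|^*\le2|\gamma|$, so that $H^*\le8|\gamma|L^*$. Therefore

$$\dot L=\frac{R\dot\sigma}{|\gamma|}-\frac{\dot\gamma}{\gamma}\,\frac{H}{|\gamma|}\le KL^*.$$

Thus $L=H=0$ and $y=y^0$. Which case occurs depends only on $x_0$. □

## 4. Convergence and Divergence

### 4.1. Convergence Results

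**Theorem 4.1.** *Assume* **(H)** *and one of the following conditions:*

*(a) $d=1$;*

*(b) $k\le2$, and $q$ has no zero on $\Sigma$;*

*(c) $q>0$ on $\Sigma$.*

*Then there is exactly one limit trajectory $y_\infty(\cdot\,;x)$ from each $x$. It depends continuously on $x$ and is minimax optimal from each of its points. As $(p,h)\to(\infty,0)$, we have $y_{p,h}\to y_\infty$, uniformly in $t\in[0,T]$ and in $x$ on bounded sets. The controls converge weakly in $L^2$.*

*Proof.* Suppose that two limit trajectories from $x$ differ. Let $[0,t_0]$ be the maximal interval on which they agree, and let $x_0$ be their common value at $t_0$. By Propositions 3.1 and 2.1, $(t_0,x_0)$ is free. By Proposition 3.2, $x_0\in\Sigma$, and by Proposition 3.3, $q(x_0)\le0$. This is impossible under (a) or (c). Under (b), we have $q(x_0)<0$, so both trajectories solve (3.3) just after $t_0$. This contradicts Lemma 3.2.

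By compactness, $y_{p_n,h_n}(\cdot\,;x_n)\to y_\infty(\cdot\,;x)$ whenever $(x_n,p_n,h_n)\to(x,\infty,0)$. A diagonal argument gives continuity in $x$, and then uniformity on bounded sets. Weak convergence of the controls follows from (2.1), since $b\ne0$. Optimality is Proposition 3.1. □

For a scalar output the limit has an intrinsic description.

**Theorem 4.2.** *Assume* **(H)** *and $d=1$. Every admissible output $z\ne z_\infty$ from $x$ satisfies*

$$\sup\{|z_\infty(t)|:\ |z_\infty(t)|>|z(t)|\}\ <\ \sup\{|z(t)|:\ |z(t)|>|z_\infty(t)|\}, \tag{4.1}$$

*where $\sup\emptyset=0$. No other output has this property.*

Thus the deviation can be lowered at one time only by raising it to a strictly higher level at another.

*Proof.* Let $[0,t_0]$ be the maximal interval on which the two trajectories agree, and put $\lambda=V(t_0,y_\infty(t_0))$. The left side of (4.1) is at most $\lambda$. If $\max_{[t_0,T]}|z|>\lambda$, the right side exceeds $\lambda$.

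Otherwise both trajectories are optimal from time $t_0$, and the point is free by Proposition 2.1. By Proposition 3.2 and (3.2), $|z|>|z_\infty|$ on some interval $(t_0,t_0+\varepsilon]$. The right side is then at least $\lambda$, while the left side is at most $\max_{[t_0+\varepsilon,T]}|z_\infty|<\lambda$.

Uniqueness follows because (4.1) is asymmetric. □

We now allow several inputs. The hypotheses below hold for an open dense set of triples $(A,B,C)$.

**Theorem 4.3.** *Let $d=1$, $C\neq0$ and $\dot y=Ay+Bu+a$, with $u(t)\in[-1,1]^M$. Suppose that $(A,b_i)$ is controllable for each column $b_i$ of $B$, and that the polynomials $N_i(s)=C\operatorname{adj}(sI-A)b_i$ are pairwise coprime. Then, for each $x$, the optimal outputs $z_{p,h}$ converge uniformly as $(p,h)\to(\infty,0)$, and their limit satisfies (4.1).*

*Proof.* The optimal outputs are unique by strict convexity. We define limit trajectories using any optimal controls. Propositions 3.1 and 3.2 hold with the same proofs, after changing the signs of the columns so that (3.2) holds in each component.

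It suffices to extend Proposition 2.1 to points with $\lambda=V(t_0,x_0)>0$. Two limit trajectories can then separate only at a point where $V=0$, after which both outputs vanish, and the proof of Theorem 4.2 applies as well. For this extension we only need, for each $t_1$, an optimal trajectory satisfying (2.4) in one component of the control.

Suppose first that, at a.e. time in $(t_0,t_1)$, the two given optimal controls differ in at most one component. The proof of Lemma 2.2 applies on the set where each component differs, and (2.4) follows as before.

Otherwise their midpoint satisfies $|\bar u_i|,|\bar u_j|\le1-\eta$ on a set $E\subset(t_0,t_1)$ of positive measure, for some $i\ne j$ and $\eta>0$. If $|\bar z|<\lambda$ at a density point of $E$, we are done. So suppose, say, that $\bar z=\lambda$ at such a point. Choose density points $\alpha_0<\alpha<\beta<\beta_0$ of $E$ close to it, so that $\bar z>0$ on $[\alpha_0,\beta_0]$.

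By a *variation* we mean a solution of $\dot\Delta=A\Delta+b_iv_i+b_jv_j$, with $v_i,v_j$ bounded and vanishing outside $E$. The function $Ce^{As}b_i$ has constant sign on each side of $s=0$. Taking $v_i=\pm1_E$ and $v_j=0$, we get variations on $[\alpha_0,\alpha]$ and $[\beta,\beta_0]$ with

$$\Delta(\alpha_0)=\Delta(\beta_0)=0,\qquad C\Delta\le0,\qquad C\Delta(\alpha)<0,\qquad C\Delta(\beta)<0.$$

We claim that they can be joined by a variation with $C\Delta<0$ on $[\alpha,\beta]$. Then $\bar y+\theta\Delta$, with $\Delta$ extended by zero, is optimal and satisfies (2.4) for small $\theta>0$.

By Lemma 2.1, the outputs of the joining variations form a nonempty affine subspace of the continuous functions on $[\alpha,\beta]$. If the claim fails, separation gives a nonzero measure $\mu\ge0$ with $\int C\Delta\,d\mu\ge0$ on this subspace. In particular, $\mu$ annihilates the outputs of variations that vanish at both ends. So there is a row vector $\pi_0$ such that

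$$\pi(t)=\pi_0e^{A(\beta-t)}+\int_{(t,\beta]}Ce^{A(s-t)}\,d\mu(s)$$

satisfies $\pi b_i=\pi b_j=0$ a.e. on $E'=E\cap[\alpha,\beta]$.

Let $\mathcal V$ be the smallest subspace containing $\pi(t)$ for a.e. $t\in E'$. Almost everywhere on $E'$ we have $\dot\pi\in\mathcal V$ and $\dot\pi+\pi A\in\mathbb RC$. Hence $\mathcal VA\subset\mathcal V+\mathbb RC$, so $\mathcal V$ is invariant under $A+lC$ for some column $l$. If $\mathcal V\ne\{0\}$, a complex eigenvector gives $w\ne0$ and $s\in\mathbb C$ with $w(sI-A)\in\mathbb CC$ and $wb_i=wb_j=0$. Then

$$N_i(s)=-\det\begin{pmatrix}sI-A&b_i\\ C&0\end{pmatrix}=0,$$

and likewise $N_j(s)=0$, contrary to the hypothesis. Thus $\pi=0$ a.e. on $E'$.

It follows that $\int_{(t,t']}Ce^{As}\,d\mu(s)=0$ for $t,t'$ arbitrarily close to $\alpha,\beta$. Since $Ce^{A(s-\alpha)}C^\top>0$ on the short interval $[\alpha,\beta]$, the measure $\mu$ is concentrated on $\{\alpha,\beta\}$. But $C\Delta<0$ at these two points, a contradiction. □

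### 4.2. Divergence Results

We first show that a perturbed relay of order at least three amplifies every small offset, with about one sign change per scale.

**Lemma 4.1.** *For each $k\ge3$ there is $\eta_k\in(0,1)$ with the following property. Let $\tau_0>0$, and let $w\in W^{k,\infty}_{\rm loc}[0,\infty)$ satisfy $w(0)=\tau_0^k/k!$, $w^{(i)}(0)=0$ for $0<i<k$, and*

$$|w^{(k)}|\le2\ \text{ a.e.},\qquad |w^{(k)}+\operatorname{sgn}w|\le\eta_k\ \text{ a.e. on }\{|w|>\eta_kw(0)\}. \tag{4.2}$$

*Then the zeros of $w$ form a sequence $t_1<t_2<\cdots$, with*

$$2^{j-2}\tau_0\le t_j\le3\cdot2^{(k+1)(j-1)}\tau_0,\qquad (-1)^j\dot w(t_j)\ge\frac{(t_j/3)^{k-1}}{2\,k!}. \tag{4.3}$$

*Proof.* Let $\mathcal Q$ be the compact set consisting of the constant $1$ and the polynomials $\sum_{i=1}^{k-1}\alpha_is^i$ with $\alpha_i\ge0$, $\sum_i\alpha_i=1$ and $\alpha_1\ge2^{-k^2}$.

Consider $W\in W^{k,\infty}[0,2]$ whose Taylor polynomial of order $k-1$ at $0$ lies in $\mathcal Q$. Suppose that $|W^{(k)}|\le2\,k!$ a.e., and $|W^{(k)}+k!|\le\eta\,k!$ a.e. on $\{W>\eta\}$. We claim that, if $\eta$ is small enough, $W$ has a first positive zero $s_*\in[1/2,3/2]$, and the numbers $\gamma_l=-W^{(l)}(s_*)/l!$ satisfy

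$$\frac9{10}\binom{k-1}{l-1}\le\gamma_l\le2\binom kl,\qquad 1\le l<k. \tag{4.4}$$

Otherwise take counterexamples $W_n$ with $\eta_n\to0$, converging in $C^{k-1}$. The limit $W$ is positive just after $0$, and $W^{(k)}=-k!$ wherever $W>0$. Hence $W(s)=Q(s)-s^k$ on $[0,1]$, with $Q\in\mathcal Q$. This function is positive on $(0,1)$ and vanishes at $1$. Its coefficients $-W^{(l)}(1)/l!$ lie between $\binom kl-\binom{k-1}l=\binom{k-1}{l-1}$ and $\binom kl$. In particular the zero at $1$ is simple. Also, either $W_n(0)=1$, or $W_n(0)=0$ and $W_n'(0)\ge2^{-k^2}$. So the first positive zeros of $W_n$ tend to $1$, and (4.4) holds for large $n$. This proves the claim and defines $\eta_k$.

Given (4.4), let $\theta>0$ solve $\sum_{l=1}^{k-1}\gamma_l\theta^{l-k}=1$. The left side decreases in $\theta$. At $\theta=2$ it is at least

$$\tfrac9{10}\big((3/2)^{k-1}-1\big)>1,$$

because $k\ge3$. At $\theta=2^{k+1}$ it is at most $1$. Thus $2\le\theta\le2^{k+1}$, and $\sum_l\gamma_l\theta^{l-k}s^l\in\mathcal Q$.

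Starting from $t_0=0$, we can therefore apply the claim successively to

$$W_j(s)=(-1)^jk!\,\tau_j^{-k}\,w(t_j+\tau_js),$$

setting $t_{j+1}=t_j+s_*\tau_j$ and $\tau_{j+1}=\theta\tau_j$ at each step. The hypotheses persist because $\tau_j\ge\tau_0$. We get $\tau_j/2\le t_{j+1}\le3\tau_j$ and $(-1)^{j+1}\dot w(t_{j+1})=\gamma_1\tau_j^{k-1}/k!$, which imply (4.3). □

Let $\mathcal N=\{x:\langle m,CA^jx\rangle=0\text{ for }0\le j<k\}$.

**Theorem 4.4.** *Assume* **(H)**, *$a=0$, $c=0$ and $k\ge3$.*

*(i) Let $(0,x)$ be free, with*

$$x\in\mathcal N,\qquad q(x)<0,\qquad \langle Cx,m'\rangle\ne0,\qquad |e(x)|<\eta_k. \tag{4.5}$$

*Then there is $\delta>0$ such that, for every $t\in(0,\delta)$, $y_p(t;x)$ has no limit as $p\to\infty$.*

*(ii) If $m'\notin\mathbb Rm$ and $q<0$ at some point of $\Sigma$, then some $x$ satisfies the hypotheses of (i) for all sufficiently small $T$.*

*Proof.* (i) By the symmetry $x\mapsto-x$, assume $\ell:=\langle Cx,m'\rangle>0$. Put $\lambda=|Cx|$ and $\nu=-q(x)/\lambda^2>0$.

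*Step 1: decay of the weight.* By (2.3), $\frac d{dt}\log|z|=q(y)/|z|^2$. Take $\delta_1$ from Proposition 3.3, small enough that this derivative is at most $-\nu/2$ on $[0,\delta_1]$ for every control. Every limit trajectory is at a free point at time $\delta_1$. By Proposition 3.1, it satisfies $|z|\le|z(\delta_1)|\le\lambda e^{-\nu\delta_1/2}$ on $[\delta_1,T]$. So $|z_p|\le\lambda e^{-\nu\delta_1/3}$ there for all large $p$. Consequently there is $\nu_1>0$ such that, for all small $t$ and large $p$,

$$|z_p(t+s)|\le e^{-\nu_1s}|z_p(t)|,\qquad 0\le s\le T-t. \tag{4.6}$$

*Step 2: the switching function.* The first order optimality condition gives $u_p=-\operatorname{sgn}\phi_p$ a.e. on $\{\phi_p\ne0\}$, where

$$\phi_p(t)=\int_t^T|z_p(s)|^{p-2}\langle z_p(s),g(s-t)\rangle\,ds.$$

Substituting $s=t+v/p$, we see that $\phi_p(t)$ has the sign of

$$\psi_p(t)=\frac{\int_0^{p(T-t)}v^{k-1}\omega(v)\,\langle z_p(t+v/p),\tilde g(v/p)\rangle\,dv}{\int_0^{p(T-t)}v^{k-1}\omega(v)\,dv},\qquad \omega(v)=\Big(\frac{|z_p(t+v/p)|}{|z_p(t)|}\Big)^{p-2}.$$

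Write $\sigma_p=\sigma(y_p)$, and let $(t,p)\to(0,\infty)$. Then $\omega(v)\to e^{-\nu v}$, and $\omega(v)\le e^{-\nu_1v/2}$ by (4.6). The quantity

$$p\big[\langle z_p(t+v/p),\tilde g(v/p)\rangle-\sigma_p(t)\big]$$

is bounded in absolute value by $Kv$. It tends to $\ell v/k$, by (2.2) and because $|\dot\sigma_p(s)|\le Ks^{k-1}$. Dominated convergence yields

$$p\big(\psi_p(t)-\sigma_p(t)\big)\to\ell/\nu\qquad\text{as }(t,p)\to(0,\infty). \tag{4.7}$$

*Step 3: oscillation.* Put $w_p=\sigma_p+\ell/(\nu p)$. By (4.7), (2.3) and (4.5), there are $\delta>0$ and $p_0$ such that $w_p$ satisfies (4.2) on $[0,\delta]$ for all $p\ge p_0$. Extend $w_p$ beyond $\delta$ by any solution of $w^{(k)}\in-\operatorname{Sgn}w$. Lemma 4.1 applies, with $\tau_0=(k!\,\ell/(\nu p))^{1/k}$. Let $t_j(p)$ be the zeros.

By uniqueness and compactness, $y_p$ is continuous in $p$. Hence so is $w_p\in C^1[0,\delta]$. Its zeros are simple and $w_p(0)\neq0$, so $\min(t_j(p),\delta)$ is continuous in $p$.

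Fix $t\in(0,\delta)$. By (4.3), $t_j(p_0)>t$ for large $j$, whereas $t_j(p)\to0$ as $p\to\infty$. So there is $p_j$ with $t_j(p_j)=t$, and the lower bound on $t_j$ forces $p_j\to\infty$. Finally,

$$(-1)^j\langle m,CAy_{p_j}(t)\rangle=(-1)^j\dot w_{p_j}(t)\ge\frac{(t/3)^{k-1}}{2\,k!}.$$

Thus $y_p(t)$ has no limit.

(ii) The matrix $(\langle m,CA^{i+j}b\rangle)_{0\le i,j<k}$ is antitriangular with nonzero antidiagonal. Hence

$$\mathbb R^r=\mathcal N\oplus\operatorname{span}(b,\dots,A^{k-1}b).$$

If $y\in\Sigma$ has component $x$ in $\mathcal N$, then $Cy=Cx$ and $CAy-CAx\in\mathbb Rm$, so $q(y)=q(x)$. Thus $q<0$ on a nonempty open cone in $\mathcal N$.

Let $x'$ be the component of $A^kb$ in $\mathcal N$. Then $Cx'$ is the projection of $m'$ orthogonal to $m$, so $\langle Cx',m'\rangle>0$. The linear form $\langle C\cdot,m'\rangle$ is therefore nonzero on $\mathcal N$, and hence at some point of the cone. A small multiple of this point satisfies (4.5). For small $T$, $|z|$ is strictly decreasing on $[0,T]$, so the initial point is free. □

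**Corollary 4.1.** *Assume* **(H)**, *$a=0$, $c=0$, and that $q$ has no zero on $\Sigma$. Then $y_p$ converges for every $x$ and every $T$ if and only if $\operatorname{rank}C=1$, or $k\le2$, or $q>0$ on $\Sigma$.*

*Proof.* If $\operatorname{rank}C=1$, then $\Sigma$ is empty. So sufficiency follows from Theorem 4.1. For necessity, by Theorem 4.4 it suffices to show that $m'\in\mathbb Rm$ implies $\operatorname{rank}C=1$.

If $y\in\Sigma$ and $w\in\ker C$, the affine function $s\mapsto q(y+sw)$ has no zero. Hence $\langle Cy,CAw\rangle=0$ for all $y\in\Sigma$, which gives $CAw\in\mathbb Rm$. If also $m'\in\mathbb Rm$, the subspace $C^{-1}(\mathbb Rm)=\ker C+\mathbb RA^{k-1}b$ is $A$-invariant and contains $b$. By controllability it is $\mathbb R^r$. □

**Remark 4.1.** This divergence cannot occur on a fixed grid. If $h>0$ is fixed and $J_p$ is replaced by a finite sum, the optimal sampled outputs form a bounded curve definable in the real exponential field. By o-minimality [14], this curve converges as $p\to\infty$.

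### 4.3. Tracking Problems

Let $P$ be a real monic polynomial of degree $r$, and let $\rho$ be continuous on $[0,T]$. Consider

$$P(d/dt)\zeta=u,\qquad y=(\zeta,\dots,\zeta^{(r-1)}),\qquad y(0)=x,\qquad z=\zeta-\rho,$$

with $u\in\mathcal U$ and $h=0$. Time delays are no longer available, since $\rho$ varies.

**Theorem 4.5.** *(i) If all roots of $P$ are real, then $y_p$ converges uniformly for every $T$, $x$ and $\rho$.*

*(ii) If $P$ has a root with imaginary part $\omega>0$ and $T>r\pi/\omega$, then for every $x$ there is a continuous $\rho$ for which $y_p$ diverges.*

*Proof.* (i) By Rolle's theorem, a nonzero solution of $P(d/dt)\chi=0$ has at most $r-1$ zeros. Hence homogeneous solutions interpolate arbitrary values at any $r$ points.

Suppose that $y_1\ne y_2$ are limit points of $y_p$. Let $I$ be a component of $\{t\in[0,T]:y_1(t)\ne y_2(t)\}$. At its *fixed endpoints*, those not belonging to $I$, we have $y_1=y_2$. The left endpoint is fixed, and so is the right one unless $T\in I$. A *competitor* is an admissible trajectory on $\bar I$ with these values at the fixed endpoints.

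The set $E=\{t\in I:u_1\ne u_2\}$ has positive measure in every neighborhood of a fixed endpoint. Call a competitor *regular* if $|u|<1$ on $E$. The midpoint $\bar y$ of $y_1$ and $y_2$ is regular, so regular competitors are dense.

*Step 1: both limits are optimal competitors.* Let $y_{p_n}\to y_i$, and let $\hat y$ be regular. Lemma 2.1 gives trajectories $\hat y_n\to\hat y$ that agree with $y_{p_n}$ at the fixed endpoints. By optimality,

$$\int_I|z_{p_n}|^{p_n}\le\int_I|\hat z_n|^{p_n}. \tag{4.8}$$

By Lemma 3.1, $y_1$ and $y_2$ both minimize $\max_{\bar I}|z|$ among competitors. The minimum $\lambda$ is positive, since otherwise $y_1=y_2$ on $I$.

*Step 2: some regular competitor has $|z|<\lambda$ throughout $I$.* The zeros of $D=\zeta_1-\zeta_2$ are isolated in $I$, because $y_1\ne y_2$ there. Away from them, $|\bar z|<\lambda$.

Given $s\in I$, let $[\alpha,\beta]\ni s$ be the maximal subinterval of $\bar I$, possibly a point, that meets $E$ in a null set. It is contained in $I$. It contains at most $r$ zeros of $D$, since $D$ is a nonzero homogeneous solution on it unless it is a point. Choose a homogeneous solution $\chi$ equal to $-\bar z$ at these zeros.

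Take a slightly larger compact interval in $I$ containing no further zero of $D$. By maximality, $E$ has positive measure in each added piece; no piece is added on the right if $\beta=T\in I$. By Lemma 2.1, controls on these pieces extend $\chi|_{[\alpha,\beta]}$ to a variation that vanishes outside the larger interval. Adding a small positive multiple of it to $\bar y$ gives an optimal competitor with $|z(s)|<\lambda$. As in Proposition 2.1, a countable convex combination, including $\bar y$, gives the required competitor $\tilde y$.

*Step 3: the endpoints.* By Step 2, $|z|=\lambda$ at one or both fixed endpoints. Call these *active*. Near an active endpoint, and for a given state there, $|z|$ is strictly monotone in the control as in (3.2). At the right endpoint this is seen by reversing time. Choose neighborhoods on which this holds, small enough that the part $E'$ of $E$ outside them has positive measure.

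On an interval of length $\varepsilon$ at each active endpoint, replace $\tilde u$ by the constant $\pm1$ that minimizes $|z|$. Restore the endpoint conditions by a correction of size $O(\varepsilon)$ on $E'$. For small $\varepsilon$, the resulting competitor $\hat y$ still has $|\hat z|<\lambda$ on $I$. This follows from monotonicity near the active endpoints, and from continuity elsewhere.

Construct $\hat y_n$ in (4.8) by further corrections on $E'$. For large $n$ we have $|\hat z_n|\le|z_{p_n}|$ on the $\varepsilon$-intervals, and $|\hat z_n|\le\lambda'$ elsewhere, for some $\lambda'<\lambda$. By Lemma 3.1, $|z_i|\le|\hat z|$ near an active endpoint, so $u_1=u_2=\hat u$ there. Hence $y_1=y_2$ at points of $I$, a contradiction.

(ii) There is a homogeneous solution $\chi(t)=e^{\alpha t}\sin\omega t$, with at least $r$ simple zeros in $(0,T)$. Evaluations at $r$ of them are linearly dependent on the space of homogeneous solutions. So there are zeros $s_1<\dots<s_n$ and nonzero numbers $\mu_i$ such that, for all controls,

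$$\sum_i\mu_i\zeta_u(s_i)=\int_0^T\phi u,\qquad\text{with }\phi=0\text{ on }[0,s_1).$$

Let $\zeta^*$ correspond to $u^*=-\operatorname{sgn}\phi$, where $\operatorname{sgn}0=0$. Modifying $u^*$ on $[0,s_1/2]$ by Lemma 2.1, we get admissible $\zeta^\pm$ equal to $\zeta^*\pm\theta\chi$ on $[s_1/2,T]$, with $\theta>0$ and $\|\zeta^\pm-\zeta^*\|_\infty<1$. Both minimize $\sum_i\mu_i\zeta(s_i)$. They agree at each $s_i$, but $\dot\zeta^+(s_1)\ne\dot\zeta^-(s_1)$.

Say that $\rho$ *selects* $\zeta^\bullet\in\{\zeta^+,\zeta^-\}$ at level $\lambda$ if $\|\zeta^\bullet-\rho\|_\infty=\lambda$ and $\zeta^\bullet-\rho=\lambda\operatorname{sgn}\mu_i$ near each $s_i$. Every minimax solution then satisfies $\mu_i(\zeta-\zeta^\bullet)\le0$ near $s_i$, with equality at $s_i$ by the minimizing property. Hence $\dot\zeta(s_1)=\dot\zeta^\bullet(s_1)$. Since all limit points of $y_p$ are minimax solutions, $\dot\zeta_p(s_1)\to\dot\zeta^\bullet(s_1)$.

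Start from $\rho_0=\zeta^*$ and $\lambda_0=0$. We construct references $\rho_j$ that alternately select $\zeta^+$ and $\zeta^-$, at increasing levels $\lambda_j$, and satisfy

$$M_j:=\max_\pm\|\zeta^\pm-\rho_j\|_\infty<1.$$

Choose $\lambda_{j+1}\in(M_j,1)$, and let $\zeta^\bullet$ be the next solution to be selected. Take continuous cutoffs $0\le\kappa_i\le1$ with disjoint supports, equal to $1$ near $s_i$. Define $\rho_{j+1}$ by

$$\zeta^\bullet-\rho_{j+1}=\Big(1-\sum_i\kappa_i\Big)(\zeta^\bullet-\rho_j)+\lambda_{j+1}\sum_i\kappa_i\operatorname{sgn}\mu_i.$$

This reference selects $\zeta^\bullet$. If the supports are small, then $M_{j+1}<1$ and $\|\rho_{j+1}-\rho_j\|_\infty\le\lambda_{j+1}-\lambda_j+2^{-j}$. So $\rho_j$ converges uniformly to a continuous $\rho$.

Once $\rho_j$ is constructed, choose $p_j>j$ such that $\dot\zeta_{p_j}(s_1)$, computed for $\rho_j$, is within $1/j$ of the selected value. For fixed $p$, the minimizer depends continuously on the reference in $L^p$. Taking all later supports small enough, the same estimate holds for $\rho$, with $2/j$ in place of $1/j$. Thus $\dot\zeta_p(s_1)$ has two distinct limit points. □

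## 5. Examples

The test problem of [1] minimizes the peak of $y_1+y_2$ for a double integrator. Adding a constant makes this output positive along all trajectories, so Theorems 4.1 and 4.2 apply. Among its infinitely many solutions, the lexicographic one is $u\equiv-1$, since the impulse response $1+s$ is positive.

For divergence, consider

$$\dot y_1=-y_1+y_2,\qquad \dot y_2=y_3,\qquad \dot y_3=y_4,\qquad \dot y_4=u,\qquad z=(y_1,y_2),$$

with $x=(1,0,0,0)$. Here $k=3$, $m=(0,1)$, $m'=(1,0)$, $q(x)=-1$ and $e\equiv0$, so (4.5) holds. The control $u=0$ gives $|z(t)|=e^{-t}$, so $(0,x)$ is free for every $T$. By Theorem 4.4, on every horizon the unique minimizers of

$$\int_0^T(y_1^2+y_2^2)^{p/2}\,dt,\qquad |u|\le1,$$

fail to converge as $p\to\infty$, even weakly.

Finally, take $\dot y_1=y_2$, $\dot y_2=u$, $z=y$ and $x=(1,0)$. Here $\sigma=y_2$ and $q=y_1y_2$, so transversality fails. We have $V(0,x)=1$, so every limit trajectory stays in the unit disk. At a point of the disk with $0<-y_2<y_1$, the feedback $u=-y_2$ makes $|y|$ strictly decreasing. Such points are free, and Proposition 3.2 gives $\dot y_2=1$ there.

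Hence a limit trajectory cannot enter $\{y_2<0\}$ from $x$. It therefore keeps $y_1\ge1$, and so remains at $x$. Thus $y_p$ converges to the constant trajectory, with $|y|\equiv1$. On the other hand, the admissible control $u(t)=(t-1)e^{-t}$ gives

$$|y(t)|^2=(1+2t+2t^2)e^{-2t}<1\qquad\text{for all }t>0.$$

So Theorem 4.2 fails for vector outputs, even when the $L^p$ solutions converge.
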